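# On the fourth-power threshold for the Newton/log-barrier method

Claude

*Autonomous unpublished manuscript*

**Abstract.** After the barrier parameter in the Newton/log-barrier method is reduced from $\nu$ to $\mu$, line-search Newton steps must return the iterate to the region of quadratic convergence. Existing local theory bounds the number $N$ of these steps when $\mu=\nu^\sigma$ with $\sigma<2$. We ask how large a reduction is really possible. Our setting is a program with a linear objective and $C^3$ constraints, near a solution that satisfies nondegeneracy, strict complementarity, and second-order sufficiency. The line search is exact or of strong Wolfe type. Under a weak curvature condition, valid for all convex programs, $N$ stays bounded as long as $\mu$ exceeds a constant multiple of $\nu^4$. The exponent four is sharp. If the active constraint surfaces are strictly curved, the central path has nonzero curvature at its endpoint, and the starting point is accurate, then $N$ grows at least like $\nu^4/\mu$. If in addition several constraints are active and just one of them blocks the first step, $N$ jumps from $O(1)$ to $\Theta(\nu^2/\mu)$. For two such constraints, an exact starting point, and exact line searches, we locate the jump and find the asymptotic value of $N$ beyond it.

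## 1. Introduction

This paper concerns the problem

$$\min\ g^Tx\quad\text{subject to}\quad c(x)\ge0,\tag{1}$$

where $c:\mathbb R^n\to\mathbb R^m$ is three times continuously differentiable, and its barrier function

$$P(x;\mu)=g^Tx-\mu\sum_{i=1}^m\log c_i(x).$$

A nonlinear objective can be moved into the constraints at the cost of one extra variable. We work near a nondegenerate, strictly complementary solution $x^*$ at which second-order sufficient conditions hold and $q\ge1$ constraints are active. The minimizers $x(\mu)$ of $P(\cdot;\mu)$ near $x^*$ form the central path.

Suppose that the minimization of $P(\cdot;\nu)$ has stopped at a strictly feasible point $w_0$ near $x^*$ with

$$\|P_x(w_0;\nu)\|\le\zeta\nu,\qquad 0\le\zeta\le1.\tag{2}$$

The Newton/log-barrier method now picks $\mu\le\nu/2$ and generates $w_1,w_2,\dots$ by steps $w\mapsto w+\alpha s$, where $s=-P_{xx}(w;\mu)^{-1}P_x(w;\mu)$. Put $\varphi(\alpha)=P(w+\alpha s;\mu)/\mu$. The strong Wolfe conditions are

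$$\varphi(\alpha)\le\varphi(0)+\gamma_1\alpha\varphi'(0),\tag{3a}$$
$$|\varphi'(\alpha)|\le\gamma_2|\varphi'(0)|,\tag{3b}$$

with $0<\gamma_1<1/2$ and $\gamma_1<\gamma_2<1$. The *exact* step is the smallest positive zero of $\varphi'$. We call $\alpha>0$ *admissible* if it is exact or satisfies (3), and if the whole step segment is strictly feasible with $\varphi\le\varphi(0)$. The segment requirement is automatic for convex programs. Our results hold for every choice of admissible steps unless we say otherwise.

The matrix $H(x)=P_{xx}(x;\mu)/\mu$ does not depend on $\mu$. Write $\|d\|_x^2=d^TH(x)d$, fix $\eta\in(0,1/2]$, and call $w$ *centered* if $\|w-x(\mu)\|_{x(\mu)}\le\eta$. For small $\eta$, Newton's method converges quadratically from centered points, uniformly in $\mu$. We study

$$N=\min\{t:\ w_t\text{ is centered}\}.$$

S. Wright [17] showed that, with a tightened line search at the first step, a bounded number of steps suffices when $\mu=\nu^\sigma$ and $1<\sigma<2$. His argument places $w_1$ inside the region of quadratic convergence, which in general is no longer possible for $\sigma>2$. Does the method itself break down there? If not, how small can $\mu$ be?

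In Sect. 4, we show under a weak curvature condition (C) that a bounded number of steps suffices from any point within a small multiple of $\sqrt\mu$ of $x^*$ whose slacks are $\Omega(\mu)$. In Sect. 5, we deduce that $N=O(q\log 2q)$ whenever $\mu\ge K_0\nu^4$, for a suitable constant $K_0$.

In Sect. 6, we prove lower bounds for $\mu\le k_0\nu^4$, assuming strictly curved constraints, a curved central path, and small $\zeta$. We find $N=\Theta(\nu^4/\mu)$ when $q=1$, and $N=\Theta(\nu^2/\mu)$ when $q\ge2$ and a single constraint blocks the first step. In the second case, changing $\mu$ by a constant factor takes $N$ from $O(1)$ to order $\nu^{-2}$.

In Sect. 7, we locate this jump for $q=2$, exact line searches, and $w_0=x(\nu)$. An example is the minimization of a linear function over two discs in the plane,

$$\min\ x_1+x_2\quad\text{subject to}\quad x_1\ge2\|x\|^2,\quad x_2\ge\|x\|^2.\tag{4}$$

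Here $N$ stays bounded as $\nu\downarrow0$ if $\mu=K\nu^4$ with $K>16$, while $N\sim(1-\sqrt K/4)/(K\nu^2)$ if $0<K<16$.

Section 2 reviews related work, and Sect. 3 gives the assumptions and two preliminary lemmas.

The constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ may depend on the problem and on $\gamma_1,\gamma_2,\eta$, but never on $\mu$, $\nu$, or the steps chosen. Unmarked norms are Euclidean. A superscript $+$ denotes a value at the next iterate.

## 2. Motivation

The exponent two recurs in the local theory of barrier methods because the tangent to the central path at $x(\nu)$ misses $x^*$ by $O(\nu^2)$. Tangent extrapolation goes back to Fiacco and McCormick [5], and its convergence rate was analyzed by Benchakroun, Dussault, and Mansouri [1]. S. Wright and Jarre [18] showed that, for a linear objective, the ordinary Newton direction serves the same purpose. The closest work to ours is [17], which combines that fact with quadratic convergence in balls of radius $O(\mu^\sigma)$, $\sigma>1$. (See [16] for more on this radius.) Gould, Orban, Sartenaer, and Toint [6] obtain exponents arbitrarily close to two for primal-dual methods.

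Larger exponents have been reached by changing the step. Dussault [3] and Heeman and Forsgren [8] use higher-order extrapolation; in [8], order $p$ permits any exponent below $p+1$. Our results show that the classical method tolerates exponent four with no such device.

For self-concordant barriers, the theory of Nesterov and Nemirovskii [11] bounds the number of steps by a multiple of the gap $[P(w;\mu)-P(x(\mu);\mu)]/\mu$. This gives $O(\nu/\mu)$ at $w_0$, and $O(1+\nu^2/\mu)$ if it is applied at $w_1$. Such bounds are usually regarded as very pessimistic [2, Sect. 11.5]. For the problems in Theorem 3(iii) below, the second bound is too large by an unbounded factor when $2<\sigma<4$, and has exactly the right order when $\sigma>4$. Better global bounds are known for other algorithms, such as the path-following scheme of Dvurechensky and Nesterov [4]. Hamad and Hinder [7] give global bounds for a regularized line-search barrier method without self-concordance.

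The idea that a curved boundary can trap an interior method is not new. It appears in Powell's slow examples for Karmarkar's algorithm [12] and in Muramatsu's counterexample for affine scaling [10]. The boundary behavior of interior methods for linear programs was studied by Megiddo and Shub [9], and a semi-infinite example by Vanderbei [15]. To our knowledge, the $\sqrt\mu$ neighborhood, the exponent four, and the jump have not been described before.

## 3. Assumptions

Let the active constraints be the first $q$. From now on, the indices $i,j$ range over $1,\dots,q$. Write $a_i(x)=\nabla c_i(x)$ and $Q_i(x)=-\nabla^2c_i(x)$, with a star denoting values at $x^*$. Let $A=[a_1^*\cdots a_q^*]$, and let the columns of $Z$ be an orthonormal basis of the null space of $A^T$. (Terms containing $Z$ are absent when $q=n$.) We assume throughout that

$$\operatorname{rank}A=q,\qquad g=\sum\lambda_i^*a_i^*\ \text{ with all }\lambda_i^*>0,\qquad Z^T\Big(\sum\lambda_i^*Q_i^*\Big)Z\succ0.\tag{5}$$

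Two curvature conditions will be invoked where needed.

**(C)** There is $\rho\ge0$ such that $Q_i^*+\rho AA^T\succeq0$ for every $i$.

**(C⁺)** For every $i$, the matrix $Q_i^*$ is positive definite on the hyperplane orthogonal to $a_i^*$.

Recall Finsler's lemma: if a symmetric matrix $Q$ is positive definite on the null space of $E^T$, then $Q+\rho EE^T\succ0$ for large $\rho$. Thus (C⁺) implies (C). Condition (C) holds for every convex program and whenever $q=n$. When $q=1$, condition (C⁺) is already part of (5).

We translate so that $x^*=0$ and rescale the constraints so that $\lambda_i^*=1$. Neither operation affects the method. Near $0$, the function $F=P(\cdot;\mu)/\mu$ and its Hessian then have the form

$$F=\frac{g^Tx}{\mu}-\sum\log c_i+R,\qquad H=\sum\frac{a_ia_i^T}{c_i^2}+W,\qquad W=\sum\frac{Q_i}{c_i}+\nabla^2R,\tag{6}$$

where $R$ is a $C^3$ function independent of $\mu$. We use no other property of $R$. Put $\underline c=\min_ic_i$ and $\bar c=\max_ic_i$.

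When (C⁺) is assumed, we further replace $c_i$ by $c_i(1-\rho c_i/2)$ and absorb the resulting smooth terms into $R$. This adds $\rho a_i^*a_i^{*T}$ to $Q_i^*$. Taking $\rho$ large, we may therefore suppose that, for some $m_0>0$ and all strictly feasible $x$ near $0$,

$$Q_i(x)\succeq2m_0I,\qquad W(x)\succeq(m_0/\underline c(x))I.\tag{7}$$

By (5) and the implicit function theorem, the equations

$$g-p+\nu\nabla R(x)-\sum\lambda_ia_i(x)=0,\qquad\lambda_ic_i(x)=\nu\tag{8}$$

have a locally unique solution $x=X(\nu,p)$, $\lambda=\Lambda(\nu,p)$, which is $C^2$ near $(\nu,p)=(0,0)$. If $x$ is strictly feasible and $x$, $\nu$, and $p=P_x(x;\nu)$ are small, then the numbers $\lambda_i=\nu/c_i(x)$ satisfy (8). They are close to $1$ by the rank condition, so $x=X(\nu,p)$. In particular, $x(\mu)=X(\mu,0)$ is the only stationary point of $F$ near $0$.

Let $\dot x$ and $\ddot x$ be the derivatives of $x(\mu)$ at $\mu=0$, and define

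$$\kappa_i=\lambda_i^*a_i^{*T}\ddot x,\qquad\bar\kappa=\max_i\kappa_i,\qquad\omega=\tfrac12(\bar\kappa\,\dot x-\ddot x).\tag{9}$$

From (8) we have $a_i^{*T}\dot x=1$, so $a_i^{*T}\omega=(\bar\kappa-\kappa_i)/2$. Moreover, $\omega\ne0$ exactly when $\ddot x$ is not a multiple of $\dot x$, that is, when the path has nonzero curvature at $x^*$.

We measure slacks by $u_i=c_i/\mu$. Since $g^Tx-\sum c_i(x)=O(\|x\|^2)$, the gap satisfies

$$\Delta(x):=F(x)-F(x(\mu))=\Phi(u)+O(\|x\|^2/\mu+\mu),\qquad\Phi(u)=\sum(u_i-1-\log u_i).\tag{10}$$

The iterates cannot escape from the vicinity of $0$. Indeed, $0$ is a strict local solution. Hence, for any small ball about $0$ and all small $\mu$, the function $P(\cdot;\mu)$ exceeds a positive constant on the strictly feasible part of the bounding sphere. All our starting points have $P=o(1)$, so admissible steps stay inside the ball, on which $x(\mu)$ minimizes $F$.

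It also follows that the exact step exists along any descent direction. The first $\alpha$ with $\varphi'(\alpha)=\gamma_2\varphi'(0)$ precedes it and satisfies (3). So any lower bound on the decrease achieved by admissible Wolfe steps also holds for exact steps.

The next two lemmas are local versions of standard self-concordance arguments [11]. They use the inequality

$$\sum\frac{(a_i(x)^Ty)^2}{c_i(x)^2}+\frac{\|y\|^2}{\underline c(x)}=O(\|y\|_x^2)\qquad\text{for all }y.\tag{11}$$

By (5), (6), and Finsler's lemma, (11) holds at all points $X(\nu,p)$ with $\nu>0$ and $p$ small, and so at $x(\mu)$ and $w_0$. Under (C⁺), it holds at every strictly feasible point near $0$. From (11) at $x(\mu)$ we see that

$$w\text{ centered}\quad\Longrightarrow\quad\|w\|=O(\sqrt\mu),\quad\bar c(w)=O(\mu).\tag{12}$$

**Lemma 1.** *There is $r\in(0,1]$ such that, if $x$ is one of the points just listed and $\|d\|_x\le r$, then $x+d$ is strictly feasible and*

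$$|y^T(H(x+d)-H(x))y|=O(\|d\|_x\|y\|_x^2)\qquad\text{for all }y.\tag{13}$$

*If $\eta$ and $\mu$ are small enough, unit steps from a centered point are admissible and converge quadratically. They achieve $\|P_x(w;\mu)\|\le\mu$ within $\log_2\log(1/\mu)+O(1)$ steps.*

*Proof.* By (11), we have $c_i(x+d)=c_i(x)(1+O(\|d\|_x))$ and

$$\frac{(a_i(x+d)-a_i(x))^Ty}{c_i(x)}=O(\|d\|_x\|y\|_x),\qquad\frac{y^T(Q_i(x+d)-Q_i(x))y}{c_i(x)}=O(\|d\|_x\|y\|_x^2).$$

Substitution in (6) gives (13).

Now take $x=x(\mu)$ and $w=x+d$. The identity

$$w+s-x=H(w)^{-1}\int_0^1[H(w)-H(x+\tau d)]\,d\;\mathrm d\tau$$

and (13) give $\|w+s-x\|_x=O(\|d\|_x^2)$. They also give $\varphi''=(1+O(\eta))|\varphi'(0)|$ on $[0,1]$, so the unit step is admissible. Finally, $\|H(x)\|=O(\mu^{-2})$ implies $\|P_x(w;\mu)\|=O(\|d\|_x)$. ∎

**Lemma 2.** *Under (C⁺), let $w$ be strictly feasible, with $\|w\|$, $P(w;\mu)$, and $\mu$ small. Then a centered point is reached from $w$ in $O(1+\Delta(w))$ steps.*

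*Proof.* Shrink $r$ so that $\frac12H(w)\preceq H(w+d)\preceq2H(w)$ when $\|d\|_w\le r$. For such $d$,

$$F(w+d)\ge F(w)-\|s\|_w\|d\|_w+\tfrac14\|d\|_w^2.$$

If $\|s\|_w\le r\eta/8$, then $F$ has a stationary point with $\|d\|_w\le r\eta/2$. This point is $x(\mu)$, so $w$ is centered.

Otherwise, a Wolfe step has either $\alpha\|s\|_w\ge r$ or, by (3b), $\alpha\ge(1-\gamma_2)/2$. In both cases (3a) shows that $F$ decreases by $\Omega(1)$. ∎

## 4. Convergence from a neighborhood of radius $\sqrt\mu$

In this section we assume (C), fix $\beta\in(0,1]$, and consider points with

$$\|w\|\le\delta:=\sqrt{\epsilon\mu},\qquad\underline c(w)\ge\beta\mu,\qquad0<\mu\le\epsilon,\tag{14}$$

where $\epsilon$ is small. Constants may depend on $\beta$. Put

$$e_i=u_i-1,\qquad M=\max(1,u_1,\dots,u_q),\qquad v_i=a_i^Ts/c_i.$$

Then $\mu\le\delta\le\epsilon$, $\bar c\le M\mu=O(\delta)$, and $M\delta=O(\epsilon)$.

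The slacks may differ from each other by factors of order $\mu^{-1/2}$, so $H$ need not have the two clusters of eigenvalues that it has near the central path. We handle this with a theorem of Stewart [13] and Todd [14]: *if $E$ has full column rank, then $\|(E^TDE)^{-1}E^TD\|$ is bounded uniformly over all positive diagonal matrices $D$.*

**Lemma 3.** *If (C) and (14) hold and $\epsilon$ is small enough, then $H(w)\succ0$, $\|s\|=O(M\delta)$, and $v_i=-e_i+O(\epsilon M)$.*

*Proof.* Take $\rho$ so large that the matrices $S_i=Q_i^*+\rho AA^T$ are positive semidefinite and have a positive definite sum. Then $S=\sum S_i/c_i\succeq\Omega(1/\bar c)I$, and

$$W=S-\rho\Big(\sum c_i^{-1}\Big)AA^T+O(\delta/\mu).\tag{15}$$

Since $AA^T=\sum a_ia_i^T+O(\delta)$, it follows that

$$H\succeq\big(\bar c^{-2}-O(1/\mu)\big)\sum a_ia_i^T+\big(\Omega(1/\bar c)-O(\delta/\mu)\big)I.$$

Both $\bar c^2/\mu$ and $\bar c\delta/\mu$ are $O(\epsilon)$, so $H\succ0$.

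We have $\nabla F=\sum e_ia_i/c_i+O(\delta/\mu)$. The Newton equation therefore reads

$$\sum\frac{v_i+e_i}{c_i}\,a_i+Ws=O(\delta/\mu).\tag{16}$$

As $W=O(1/\mu)$, the rank condition gives

$$v_i+e_i=O\big(u_i(\|s\|+\delta)\big).\tag{17}$$

Write $s=Zy+\hat s$ with $\hat s$ in the range of $A$. From (17) and $a_i^{*T}s=c_iv_i+O(\delta\|s\|)$, we get $\|\hat s\|=O(M\delta+\epsilon\|s\|)$.

Next multiply (16) by $Z^T$. Using $Z^Ta_i=O(\delta)$, (15), and (17), we find $Z^TSs=O((1+\|s\|)\delta/\mu)$. Hence

$$y=-(Z^TSZ)^{-1}Z^TS\hat s+O\big(M\delta(1+\|s\|)\big).$$

Now $S=G^TDG$, where the fixed matrix $G$ stacks the $S_i^{1/2}$ and $D$ is positive diagonal. The Stewart–Todd theorem with $E=GZ$ shows that the first term is $O(\|\hat s\|)$. Thus $\|s\|=O(M\delta+\epsilon\|s\|)$, which proves the bound on $s$. The estimate for $v_i$ follows from (17). ∎

We now follow the Newton ray over any range in which $\alpha M$ is bounded by a constant. There $\|\alpha s\|=O(\delta)$, and the ratios $\theta_i(\alpha)=c_i(w+\alpha s)/c_i(w)$ satisfy

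$$\theta_i=1-\alpha e_i+O(\epsilon),\qquad\theta_i'=-e_i+O(\epsilon M).\tag{18}$$

By (6), $\varphi'(\alpha)-\varphi'(0)=\sum(v_i-\theta_i'/\theta_i)+O(\delta\|s\|)$. On the feasible part of the range we therefore have

$$\varphi'(0)=-\|e\|^2+O(\epsilon M^2),\qquad\varphi'(\alpha)-\varphi'(0)=\sum\frac{\alpha e_i^2+O(\epsilon M)}{\theta_i}.\tag{19}$$

These formulas show that the method first behaves like an active-set method, with each step bringing one more slack down to order $\mu$.

**Theorem 1.** *Assume (5) and (C), and let $\beta\in(0,1]$. There is $\epsilon_0>0$ such that, if*

$$\mu\le\epsilon_0,\qquad\|w-x^*\|\le\sqrt{\epsilon_0\mu},\qquad\lambda_i^*c_i(w)\ge\beta\mu\quad(i=1,\dots,q),$$

*then Newton's method with admissible steps reaches a centered point from $w$ in at most $C_0\,q\log(2q/\beta)$ steps. The constant $C_0$ depends only on $\gamma_1,\gamma_2,\eta$. All Hessians encountered are positive definite.*

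*Proof.* The argument below gives bounds on the number of steps, on $\alpha M$, and on each $1/u_i$ that are independent of $\epsilon_0$. By Lemma 3, each step multiplies the bound on $\|w\|$ by at most a constant. Inductively, then, (14) holds at every iterate with a smaller fixed $\beta$ and with $\epsilon=O(\epsilon_0)$. We choose $\epsilon_0$ last.

*First phase.* Let $B=3/(1-\gamma_2)$. This phase lasts as long as $M>2B$, so that $M^2/4\le\|e\|^2\le qM^2$. By (18), the step $2/M$ is infeasible, and hence $\alpha<2/M$.

Let $j$ minimize $\theta_j(\alpha)$. By (3b) and (19),

$$(1-\gamma_2)\|e\|^2(1-O(\epsilon))\le\frac{\alpha\|e\|^2+O(\epsilon M)}{\theta_j}.$$

Hence $\theta_j\le B/M<1/2$, which gives $u_j^+\le B$ and $\alpha M\ge1/3$. The choice of $j$ and (18) imply $\alpha(M-u_j)=O(\epsilon)$, so $u_j>3B/2$.

On the other hand, (18) and $\alpha<1$ give $u_i^+\le(1+O(\epsilon))\max(u_i,1)$ for every $i$. An index that has served as $j$ therefore keeps $u_j\le3B/2$ for the next $q$ steps and cannot serve again. So the phase has at most $q$ steps.

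We also need to keep the slacks from becoming too small. If $\theta_i<1/2$, then $\alpha e_i\ge1/3$ and $e_i\ge M/6$, and the $i$th term of the sum in (19) is at least $e_i/(4\theta_i)$. Terms with $\theta_i\ge1/2$ are at least $-O(\epsilon M)$. Thus, when $\theta_i<1/2$, condition (3b) gives $e_i/(4\theta_i)\le2qM^2$, and so

$$u_i^+\ge e_i\theta_i\ge\frac{e_i^2}{8qM^2}\ge\frac1{288q}.$$

If $\theta_i\ge1/2$ and $u_i\ge1$, then $u_i^+\ge1/2$. If $u_i<1$, then $u_i^+\ge(1-O(\epsilon))u_i$. Hence $u_i\ge\beta/(600q)$ throughout the phase and at its end.

*Second phase.* We now have

$$\Phi(u)\le\Phi_0:=q\big(2B+\log(600q/\beta)\big).$$

Sublevel sets of $\Phi$ are compact subsets of the open positive orthant. Consider any iterate with $\Phi(u)\le\Phi_0$ and $\|e\|\ge\eta/2$. The speed of the ray $\alpha\mapsto(u_i(1-\alpha e_i))_i$ is bounded below. So there is a constant $\bar\alpha$ at which this ray is at distance at least $1$ from the set $\{\Phi\le\Phi_0+1\}$. By (10) and (18), the step $\bar\alpha$ is infeasible or increases $F$. Hence $\alpha<\bar\alpha$, and (19) applies.

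For a Wolfe step, either $\alpha\|e\|\ge1/3$ or all $\theta_i\ge1/2$. In the latter case, (3b) and (19) give $\alpha\ge(1-\gamma_2)/3$. In both cases $\alpha\|e\|^2\ge(1-\gamma_2)\eta^2/12$. By (3a) and (10), every admissible step then reduces $\Phi$ by at least $\gamma_1(1-\gamma_2)\eta^2/13$. After at most $13\Phi_0/(\gamma_1(1-\gamma_2)\eta^2)$ steps, we must have $\|e\|<\eta/2$.

At that point $d=w-x(\mu)$ is $O(\delta)$, and $a_i(x(\mu))^Td/c_i(x(\mu))=e_i+O(\epsilon)$. So $\|d\|_{x(\mu)}^2=\|e\|^2+O(\epsilon)\le\eta^2$. ∎

## 5. Reduction of the barrier parameter to its fourth power

We next locate $w_1$. The link between the first Newton direction and the tangent step is due to [18]; see also [1] and [17, Sect. 6]. We need an estimate that is uniform over all $\mu\le\nu/2$.

**Lemma 4.** *Suppose that (2) holds, $0<\mu\le\nu/2$, and $\nu$ is small. Then every admissible first step gives*

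$$\frac{\mu}{2q}\le\underline c(w_1)\le\frac{2\mu}{1-\gamma_2},\qquad w_1=\nu^2\omega+O(\mu+\zeta\nu^2)+o(\nu^2).\tag{20}$$

*If the step is exact, then $\sum\mu/c_i(w_1)=q+O(\nu)$.*

*Proof.* We have $w_0=X(\nu,p)$ with $p=P_x(w_0;\nu)$. Let $d$ be the derivative of $X$ at $(\nu,p)$ in the direction $(\mu-\nu,-p)$. Differentiating the identity $P_x(X(\nu,p);\nu)=p$ gives $\nu H(w_0)d=-P_x(w_0;\mu)$. So $d=(\mu/\nu)s$, and $w_1=w_0+\tau d$ for some $\tau>0$.

Both $w_0$ and $d$ are $O(\nu)$. Differentiating $c_i(X)=\nu/\Lambda_i$, we obtain for $0\le\tau\le3$

$$a_i(w_0+\tau d)^Td=-(\nu-\mu)(1+O(\nu)),\qquad c_i(w_0+\tau d)=\mu+(1-\tau)(\nu-\mu)+O(\nu^2).$$

Feasibility forces $\tau<3$. With $\Sigma=\sum\mu/c_i(w_0+\tau d)$, and since $g=\sum a_i^*$,

$$d^TP_x(w_0+\tau d;\mu)=-(\nu-\mu)\big[q+O(\nu)-(1+O(\nu))\Sigma\big].$$

At $\tau=0$ the bracket equals $q(1-\mu/\nu)+O(\nu)$. Hence (3b) gives $|\Sigma-q|\le\gamma_2q+O(\nu)$ at $w_1$, and an exact step gives $\Sigma=q+O(\nu)$. The bounds on $\underline c(w_1)$ follow.

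These bounds show that $t_0=(1-\tau)(\nu-\mu)$ is $O(\mu+\nu^2)$. Taylor's theorem gives

$$x(\mu)=w_0+d+\tfrac12\nu^2\ddot x+O(\mu\nu+\zeta\nu^2)+o(\nu^2),\qquad d=-(\nu-\mu)\big(\dot x+O(\zeta+\nu)\big).$$

Therefore $w_1=t_0\dot x-\frac12\nu^2\ddot x$, up to the error stated in (20). Up to the same error, $\underline c(w_1)=t_0-\frac12\bar\kappa\nu^2$. Since $\underline c(w_1)=O(\mu)$, the formula for $w_1$ follows from (9). ∎

**Theorem 2.** *Assume (5) and (C). There is a constant $K_0$ such that, for all small $\nu$, all $w_0$ satisfying (2), and all $\mu\in[K_0\nu^4,\nu/2]$,*

$$N\le1+2C_0\,q\log(2q).$$

*Proof.* By (20), $\|w_1\|^2/\mu=O(\nu+1/K_0)$. For large $K_0$ and small $\nu$, Theorem 1 applies at $w_1$ with $\beta=1/(2q)$. ∎

As a consequence, one may use the schedule $\mu_{k+1}=K_0\mu_k^4$, the stopping test (2) with $\zeta=1$, and an ordinary admissible Wolfe search that tries the unit step first. The outer iterates are at distance $\Theta(\mu_k)$ from $x^*$, so they converge with Q-order four. By Lemma 1, the $k$th minimization takes at most $\log_2\log(1/\mu_k)+O(1)$ Newton steps.

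Some condition like (C) is needed. Suppose that $\kappa_1>\kappa_j$ for all $j\ge2$, and that $y^TQ_1^*y<0$ for some $y$ with $A^Ty=0$. When $\zeta$, $\nu$, and $\mu/\nu^2$ are small, (20) gives $c_1(w_1)=\Theta(\mu)$ and $c_j(w_1)=\Theta(\nu^2)$ for $j\ge2$. Perturb $y$ by $O(\nu^2)$ to make it orthogonal to every $a_i(w_1)$. Then

$$y^TH(w_1)y\le-\Omega(1/\mu)+O(1/\nu^2)<0.$$

For such problems the Hessian loses definiteness as soon as the exponent exceeds two. An example is to minimize $x_1+x_2$ subject to $x_1-x_2^2+x_3^2\ge0$ and $x_2-2x_3^2\ge0$, where $\kappa_1=2$ and $\kappa_2=-4$.

## 6. Slow convergence beyond the fourth power

We now assume (C⁺), in the form (7). The first step leaves a slack of order $\mu$. We show that the next Newton directions are almost tangent to the nearest constraint surface. A step of length $\ell$ then consumes slack of order $\ell^2$, and very little slack is regained.

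Put $B_1=4/(1-\gamma_2)$ and define

$$\pi=\mu\|s\|/\underline c,\qquad\hat\lambda_j=(\mu/c_j)(1-v_j).$$

The Newton equation can be written as

$$g-\sum\hat\lambda_ja_j=-\mu Ws-\mu\nabla R=O(\pi+\mu).\tag{21}$$

By the rank condition, $\hat\lambda_j=1+O(\pi+\mu+\|w\|)$.

**Lemma 5.** *Assume (C⁺). Let $w$ be strictly feasible with $\underline c(w)\le B_1\mu$, and let $\|w\|$ and $\mu$ be small.*

*(a) If $\bar c\ge4\mu$, then $\pi=\Omega(\min(1,\bar c^2/\underline c))$.*

*(b) If $\|w\|^2/\mu$ exceeds a suitable constant, then $\pi=\Omega(\|w\|)$.*

*(c) Let $\pi>0$, $h\ge\mu/\min(\pi,1)$, and $c_i(w)=\underline c(w)$. Then $a_i^Ts=O(h\|s\|)$, and every admissible step $d=\alpha s$ satisfies*

$$0<c_i(w+d)\le\underline c(w)+O(h\|d\|)-m_0\|d\|^2,\qquad\|d\|=O\big(\sqrt{\underline c(w)}+h\big).\tag{22}$$

*Proof.* For (a) and (b) we may suppose that $\pi$ is below a small constant, so that every $\hat\lambda_j$ is close to $1$. If $c_j=\bar c\ge4\mu$, then

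$$v_j=1-\hat\lambda_j\bar c/\mu\le-\bar c/(4\mu).$$

Hence $\bar c^2\le4\mu|a_j^Ts|=O(\pi\underline c)$, which proves (a). It follows that $\bar c=O(\sqrt\mu)$, whether or not $\bar c\ge4\mu$.

By (5), the map $(x,\lambda)\mapsto(g-\sum\lambda_ja_j(x),\,c_1(x),\dots,c_q(x))$ has a nonsingular Jacobian at $(0,\lambda^*)$. So (21) gives $\|w\|=O(\pi+\sqrt\mu)$, which proves (b).

For (c), we have $|v_i|\le1+B_1|\hat\lambda_i|=O(1+\pi)$. Thus $|a_i^Ts|=\underline c|v_i|=O(\mu\|s\|(1+\pi)/\pi)=O(h\|s\|)$. Taylor's theorem and (7) give (22). ∎

**Theorem 3.** *Assume (5) and (C⁺). Let $\nu$ be small, let $w_0$ satisfy (2), and let $0<\mu\le\nu/2$.*

*(i) We have $N=O(1+\nu^2/\mu)$. If $q=1$, then $N=O(1+\nu^4/\mu)$.*

*(ii) If $\omega\ne0$, there are $\zeta_0,k_0>0$ such that $N=\Omega(\nu^4/\mu)$ whenever $\zeta\le\zeta_0$ and $\mu\le k_0\nu^4$.*

*(iii) If $q\ge2$ and exactly one of the $\kappa_i$ equals $\bar\kappa$, there are $\zeta_0,k_0>0$ such that $N=\Theta(\nu^2/\mu)$ whenever $\zeta\le\zeta_0$ and $\mu\le k_0\nu^4$.*

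*Proof.* (i) By (20), at $w_1$ we have $1/(2q)\le u_i=O(1+\nu^2/\mu)$, with $u_1=O(1)$ if $q=1$. Also $\|w_1\|^2/\mu=O(1+\nu^4/\mu)$. Apply (10) and Lemma 2.

(ii) For small $\zeta_0$, (20) gives $\ell:=\|w_1\|=\Theta(\nu^2)$. We choose a small constant $\theta\in(0,1/4)$ below, and then choose $k_0$ to make $\ell^2/\mu$ as large as needed.

Let $d_t=w_{t+1}-w_t$, and let $T$ be the first index with $\sum_{t=1}^T\|d_t\|>\theta\ell$. By (12), neither $w_0$ nor any point within $\theta\ell$ of $w_1$ is centered. So $T$ exists by (i), and $N>T$.

We claim that $\underline c(w_t)\le B_1\mu$ for $1\le t\le T$. If this holds for the earlier iterates, Lemma 5 applies to them with $h=O(\mu/\ell)$. Summing (22) gives

$$\underline c(w_t)\le B_1\mu/2+O(h\theta\ell)=B_1\mu/2+O(\theta\mu),$$

which proves the claim for small $\theta$.

By (22), $\|d_T\|=O(\sqrt\mu)\le\theta\ell$. Summing (22) once more, we obtain

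$$m_0\sum_{t=1}^T\|d_t\|^2\le\underline c(w_1)+O(h\ell)=O(\mu).$$

The Cauchy–Schwarz inequality now gives $\theta^2\ell^2=O(T\mu)$, as required.

(iii) Say $\kappa_1=\bar\kappa$. By (9) and (20), $\omega\ne0$ and $c_j(w_1)=\Omega(\ell)$ for $j\ge2$. We use the construction in (ii), with $\theta$ so small that these lower bounds persist through $w_{T+1}$. In particular, $c_j\ge\sqrt\mu$ for $j\ge2$. By Lemma 5(a), $\pi=\Omega(1)$, so we may now take $h=O(\mu)$.

Consider a step $d$ from $w=w_t$, $1\le t\le T$. By (7),

$$|\varphi'(0)|=s^THs\ge m_0\|s\|^2/c_1=\Omega(\|s\|/\mu).$$

By (6) and Lemma 5(c),

$$\varphi'(\alpha)-\varphi'(0)=\|s\|\;O\Big(\frac{\mu}{c_1}+\frac{\mu+\|d\|}{c_1^+}+\frac1{\sqrt\mu}\Big).$$

Combining these estimates with (3b) and (22), we find

$$1=O\Big(\frac{\mu^2}{c_1}+\frac{\mu(\mu+\sqrt{c_1})}{c_1^+}+\sqrt\mu\Big).$$

If $c_1/\mu^2$ exceeds a large constant, this gives $c_1^+=O(\mu(\mu+\sqrt{c_1}))$. Otherwise (22) gives $c_1^+=O(\mu^2)$. In both cases,

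$$\sqrt{c_1^+}\le\tfrac12\sqrt{c_1}+O(\mu).$$

Summing this recursion and using (22), we obtain $\theta\ell<\sum_{t=1}^T\|d_t\|=O(\sqrt\mu+T\mu)$. Hence $T=\Omega(\ell/\mu)$. The upper bound is (i). ∎

For $q=1$, no hypothesis on the problem beyond (5) and $\omega\neq0$ is needed. An example is to minimize $x_2$ subject to $x_2-x_1^2+x_1x_2^2\ge0$, whose central path lies on the parabola $x_1=x_2^2/2$.

The proof of (ii) applies to any starting point near $x^*$ with $\mu/(2q)\le\underline c\le B_1\mu/2$ and $\|w\|^2/\mu$ large. Under (C⁺), and for $n\ge2$, the order $\sqrt\mu$ of the radius in Theorem 1 is therefore optimal as well.

## 7. The location of the jump for two active constraints

Assume now that (C⁺) holds, $q=2$, and $\kappa_1>\kappa_2$. Define

$$\xi=\frac{\kappa_1-\kappa_2}2,\qquad\chi=\min\{\lambda_1^*y^TQ_1^*y:\ a_1^{*T}y=0,\ \lambda_2^*a_2^{*T}y=1\},\qquad K_*=\chi\xi^2.$$

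These numbers are positive and are unchanged by the normalizations of Sect. 3. Let $\hat y$ attain the minimum. It spans the subspace $\{y:a_1^{*T}y=0,\ Z^TQ_1^*y=0\}$, and $g^T\hat y=1$.

**Lemma 6.** *Let $\mu\to0$ and $w\to0$, with $0<c_1\le B_1\mu$, $c_2\ge\mu^{2/3}$, and $c_1=O(c_2^2)$. Then $s$ is a positive multiple of a vector $y=-\hat y+o(1)$ that satisfies $a_1^Ty=O(\mu)$. If also $c_1=o(\mu)$ and $c_1=o(c_2^2)$, then $a_1^Ty=(\chi+o(1))\mu$.*

*Proof.* By Lemma 5, $\pi=\Omega(1)$ and $a_1^Ts=O(\mu\|s\|)$. Multiply (21) by $Z^T$. The left side becomes $O(\|w\|\pi)$, and $c_1W\to Q_1^*$, so $Z^TQ_1^*s=o(\|s\|)$. Hence $s=\psi y$ for a scalar $\psi$, where $y=-\hat y+o(1)$ and $a_1^Ty=O(\mu)$.

With $\tilde W=W+a_2a_2^T/c_2^2$, equation (21) reads

$$\mu\tilde Ws=-g+\hat\lambda_1a_1+o(1).$$

Taking the inner product with $y$ gives $\mu\psi\,y^T\tilde Wy=1+o(1)+O(\mu\pi)$. By (7), the left side has magnitude $\Omega(\pi)$. So $\pi=O(1)$, $\psi>0$, and $\mu\psi\,y^T\tilde Wy\to1$.

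Under the additional hypotheses, $c_1y^T\tilde Wy\to\chi$ and $v_1=1-\hat\lambda_1c_1/\mu\to1$. Therefore $a_1^Ty=v_1c_1/\psi=(\chi+o(1))\mu$. ∎

In the setting of Lemma 6, write the exact step as $\tau y$. By (22), $\tau=O(\sqrt{c_1}+\mu)$. Taylor's theorem gives

$$c_1^+=c_1+\tau a_1^Ty-\tfrac12(\chi+o(1))\tau^2,\qquad c_2^+=c_2-(1+o(1))\tau.\tag{23}$$

The equation $y^TP_x(w+\tau y;\mu)=0$ becomes

$$\frac{\mu\big[(\chi+o(1))\tau-a_1^Ty\big]}{c_1^+}+\frac{(1+o(1))\mu}{c_2^+}=1+o(1).\tag{24}$$

**Theorem 4.** *Assume (5) and (C⁺), with $q=2$ and $\kappa_1>\kappa_2$. Let $w_0=x(\nu)$, and use exact steps. Let $\nu\to0$ with $\mu/\nu^4\to K\in[0,\infty)$. If $K>K_*$, then $N=O(1)$. If $K<K_*$, then*

$$N=(1+o(1))\,\frac{\xi}{2}\Big(1-\sqrt{K/K_*}\Big)\frac{\nu^2}{\mu}.$$

*Proof.* Constants in this proof may depend on $K$. By Lemma 4,

$$c_1(w_1)=(\tfrac12+o(1))\mu,\qquad c_2(w_1)=(\xi+o(1))\nu^2.$$

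So Lemma 6 applies at $w_1$. By (23), the first constraint limits the next step to $\tau\le(1+o(1))\sqrt{\mu/\chi}$, and the second limits it to $\tau\le(1+o(1))\xi\nu^2$. The ratio of these limits tends to $\sqrt{K/K_*}$.

Suppose that $K>K_*$. Then the second limit is the smaller one, so $c_1(w_2)=\Theta(\mu)$. The first fraction in (24) tends to zero, and therefore $c_2(w_2)\sim\mu$. Since $\|w_2\|^2=O(\mu)$, (10) gives $\Delta(w_2)=O(1)$. Lemma 2 now gives $N=O(1)$.

Suppose that $K<K_*$. Then $c_2(w_2)=\Omega(\nu^2)$, so the second fraction in (24) tends to zero and $c_1(w_2)=O(\mu^{3/2})$. By (23), $\tau\sim\sqrt{\mu/\chi}$, and hence

$$c_2(w_2)\sim L:=\xi\nu^2\big(1-\sqrt{K/K_*}\big).$$

Note that $L=\Omega(\sqrt\mu)$.

We next examine a step from any strictly feasible point with

$$\|w\|\le\nu,\qquad c_1\le\mu^{7/5},\qquad c_2\ge\mu^{2/3}.\tag{25}$$

Both parts of Lemma 6 apply, with error terms uniform over such points, and $\tau=O(\mu^{7/10})=o(c_2)$. Put $z=1+c_1/(\chi\mu^2)$ and $\tau=b\mu$. Equations (23) and (24) become

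$$z^+=z+(1+o(1))b-\tfrac12(1+o(1))b^2,\qquad b=(1+o(1))z^+.$$

The second equation gives $b\ge1/2$. Substituting it into the first gives $z=\frac12(1+o(1))b^2$. Since $|\sqrt{2z}-2|\le0.6\,|z-2|$ for $z\ge1$, we conclude that

$$z^+=(1+o(1))\sqrt{2z},\qquad|z^+-2|\le\tfrac23|z-2|+o(1).\tag{26}$$

The point $w_2$ satisfies (25), and (26) preserves the bound on $c_1$. Each step has length $O(\tau)$ and lowers $c_2$ by $(1+o(1))\tau$, so the iterates remain $O(\nu^2)$. Thus (25) holds until the first index $T$ with $c_2(w_T)<\mu^{2/3}$. Summing the decreases in $c_2$ and using (26), we get

$$(1+o(1))\frac L\mu=\sum_{t=3}^Tz_t=(2+o(1))(T-2)+O(z_3).$$

Here $z_2=O(\mu^{-1/2})$, so $z_3=O(\mu^{-1/4})=o(L/\mu)$. Hence $T\sim L/(2\mu)$. By (12), $N\ge T$.

At $w_T$, (26) gives $z_T\ge1.4$, so $\Omega(\mu)\le u_1\le1$. Also $1\le u_2\le\mu^{-1/3}$. By (10) and Lemma 2,

$$N-T=O(\mu^{-1/3}+\nu^4/\mu)=o(L/\mu),$$

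which completes the proof. ∎

For the two discs in (4), equations (8) give $x(\mu)=(\mu-2\mu^2,\ \mu-4\mu^2)+O(\mu^3)$. So $\kappa_1=-4$, $\kappa_2=-8$, $\xi=2$, and $\chi=4$. This yields $K_*=16$, as stated in Sect. 1.

## 8. Discussion

The exponent four is the product of two factors of two. The first Newton direction misses the solution by $O(\nu^2)$. A slack of order $\mu$ then allows a straight step of length about $\sqrt\mu$ along a curved constraint. The method recovers quickly when $\sqrt\mu$ is large enough to cover $\nu^2$. When it is not, condition (3b) forces the line search to use up the slack. In the setting of Theorem 4, the iterates settle at a slack of order $\mu^2$, and each step improves the objective by only about $2\mu$.

Theorem 2 describes how large a reduction the method tolerates. It does not improve the order of convergence per Newton step, because our bound for meeting the test (2) includes the $\log\log$ term of Lemma 1. All results assume exact arithmetic.

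Some cases remain open. When several $\kappa_i$ share the maximum and $\omega\ne0$, Theorem 3 places $N$ only between the orders $\nu^4/\mu$ and $\nu^2/\mu$. For $q\ge3$, or for inexact searches, we locate the jump only up to a constant factor. Finally, both the upper and the lower bounds use (3b), so they do not cover searches that only backtrack.
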